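# Tight Oversampling Bounds for Adaptive Sampling in $\ell_p$ Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor, how many centers adaptive ($D^p$) sampling needs in the worst case to come within $\epsilon$ of its limiting approximation factor for $\ell_p$-norm $k$-clustering. That factor is $2$ in metric spaces and $\sqrt2$ in Euclidean spaces of unrestricted dimension. For $p\ge1$, $0<\epsilon\le1$ and success probability $1/2$, the numbers of centers are respectively

$$\Theta\Big(k\min\Big\{\frac1\epsilon,\sqrt p\Big\}+\frac{k}{p\epsilon}\Big)\quad\text{and}\quad\Theta\Big(\frac k\epsilon+kq\ln\Big(1+\frac1{q\epsilon^2}\Big)\Big),\qquad q=\frac p{1+\ln p}.$$

The upper bounds hold for all $k$. The lower bounds allow arbitrarily large inputs with repeated points. They need $k$ to exceed an absolute constant and, in the Euclidean case, $k\ge\min\{p,\epsilon^{-2}\}$.

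## 1 Introduction

The $\ell_p$ clustering problem includes $k$-median ($p=1$) and $k$-means ($p=2$), and it tends to $k$-center as $p\to\infty$. The input is a finite multiset in a metric space, which we write as a set $X$ with multiplicities $w(x)$. The goal is to find a set $C$ of $k$ centers in the space that minimizes $\phi(C)^{1/p}$, where

$$\phi(C)=\sum_{x\in X}w(x)\operatorname{dist}(x,C)^p .$$

Let $C_{OPT}$ be an optimal solution. A set $S$ of any size is an *$\alpha$-approximation* if $\phi(S)^{1/p}\le\alpha\,\phi(C_{OPT})^{1/p}$. Taking the root makes factors for different $p$ comparable.

*Adaptive sampling* adds one data point at a time to the set of centers, with probability proportional to its present contribution to $\phi$. It faces a simple obstacle. Take $N$ points at mutual distance $1$. Any $t$ of them leave cost $N-t$. Yet one center can be within $1/2$ of all the points in a metric space, and within $1/\sqrt2$ in Euclidean space. So no number of samples independent of the input size guarantees a factor below

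$$\kappa=\begin{cases}2&\text{in the metric case,}\\ \sqrt2&\text{in the Euclidean case.}\end{cases}$$

We ask how many samples are needed to reach $\kappa+\epsilon$, and in particular how that number depends on $p$.

### 1.1 Previous Work

Arthur and Vassilvitskii [AV07] proved that $k$ samples have expected cost $O(4^p\log k)\,\phi(C_{OPT})$. For $k$-means, a logarithmic loss can occur with high probability [BR13, BJA16].

Aggarwal, Deshpande and Kannan [ADK09] showed that $O(k)$ samples remove the logarithm, with constant probability. They state that $O(k/\epsilon\cdot\log(1/\epsilon))$ samples bring the $k$-means cost within a factor $4+\epsilon$ of the optimum. They close by noting an extension to $\ell_p$ in which the constant in $O(k)$ is exponential in $p$. That remark prompted our question.

Wei [Wei16] avoided the exponential number of centers for factors above $4$. His Corollary 1 gives, for $k\ge2$ and $\beta>1$, expected cost at most $4^p(1+1.62/(\beta-1))\,\phi(C_{OPT})$ with $\beta k$ samples. Makarychev, Reddy and Shan [MRS20] sharpened the dependence on $\beta$ and the constant for $k$-means. Reddy [Red26] found the exact expected ratio for Euclidean $k$-means with $k$ samples, using the fact that later samples can repair a poorly served cluster. Pulyassary and Swamy [PS26] study adaptive sampling for general monotone symmetric norms.

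The closest work is by Kaplan and Naori [KN26]. For $k+\Delta$ samples with $\Delta\ge1$, they place the worst expected ratio of costs between $\kappa^pB_{k,\Delta}$ and $\alpha_pB_{k,\Delta}$, where $B_{k,\Delta}=1+O(k/\Delta)$. The bounds agree for metric $k$-median. For $p>2$ their constant $\alpha_p$ is $3^{p-1}+2^p$ in metric spaces and $3^{p-1}+2^{p-1}$ in Euclidean spaces. Thus for large $p$ their guarantee in the norm stays near $3$, however many centers are drawn. Their lower bound, in turn, excludes the factor $\kappa+\epsilon$ only for $\Delta=O(k/(p\epsilon))$.

### 1.2 Our Results

For $p\ge1$ and $0<\epsilon\le1$, put $q=p$ in the metric case and $q=p/(1+\ln p)$ in the Euclidean case. In both cases $1\le q\le p$. Define

$$F(p,\epsilon)=\begin{cases}\min\{1/\epsilon,\sqrt p\}+1/(p\epsilon)&\text{metric,}\\[2pt] 1/\epsilon+q\ln\big(1+1/(q\epsilon^2)\big)&\text{Euclidean.}\end{cases}$$

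In Section 2 we prove that $O(Fk)$ samples give a $(\kappa+\epsilon)$-approximation with probability at least $1/2$, on every input. In Sections 3 and 4 we construct inputs on which a small constant times $Fk$ samples succeed with probability at most $3e^{-k/100}$. The constructions need $k\ge2$, and also $k\ge\min\{p,\epsilon^{-2}\}$ in the Euclidean case.

For large $k$, the necessary and sufficient numbers of samples therefore include the following. All implied constants are absolute.

| Goal | Metric | Euclidean |
|---|---|---|
| Factor $\kappa+\epsilon$, for the worst $p$ | $\Theta(k/\epsilon)$ | $\Theta(k/\epsilon^2)$ |
| $\phi(S)\le(1+\eta)\kappa^p\phi(C_{OPT})$, for $0<\eta\le\frac12$ | $\Theta(k\sqrt p+k/\eta)$ | $\Theta(kp/\eta)$ |

The second row is the case $\epsilon=\Theta(\eta/p)$. It shows how far the exponential constant of [ADK09] can be improved when the cost is to be within a factor $3/2$ of its limit: to $\sqrt p$ in metric spaces, to $p$ in Euclidean spaces, and no further. We also deduce that, for each fixed $p$, the worst expected ratio of costs tends to $\kappa^p$ as $\Delta/k\to\infty$. This closes the gap of [KN26] in that limit for all $p\ge1$.

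Our main example is a cluster that is sampled from the outside inward, with no sample helping the points further in. The idea comes from viewing adaptive sampling as a noisy form of the greedy rule of Dyer and Frieze [DF85] for weighted $k$-center. Kaplan and Naori had already observed that inputs depending on $p$ can make adaptive sampling worse than the unweighted greedy rule [Gon85].

## 2 Approaching the Limit by Adaptive Sampling

We analyze the standard procedure.

> **Adaptive sampling with exponent $p$**
>
> Input: a weighted set $X$ and an integer $t\ge1$. Output: a set $S_t\subseteq X$.
>
> 1. Draw $x_1$ with probability proportional to $w(x)$, and let $S_1=\{x_1\}$.
> 2. For $i=2,\dots,t$, draw $x_i$ with probability proportional to $w(x)\operatorname{dist}(x,S_{i-1})^p$, and let $S_i=S_{i-1}\cup\{x_i\}$. If the cost is already zero, keep $S_i=S_{i-1}$.

**Theorem 1.** *There is an absolute constant $C_*$ such that, for all $p\ge1$, $0<\epsilon\le1$ and integers $k,j\ge1$, sampling for at least $C_*jF(p,\epsilon)k$ steps gives a $(\kappa+\epsilon)$-approximation with probability at least $1-2^{-j}$. This also holds when sampling is continued from any nonempty set of centers.*

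If $\phi(C_{OPT})=0$, then $|X|\le k$ and $k$ steps suffice. So assume that $\theta=\kappa^p\phi(C_{OPT})$ is positive. We measure progress by

$$\lambda(S)=\frac1p\ln\frac{\phi(S)}\theta .$$

This quantity never increases, and $S$ is a $\kappa e^{\lambda(S)}$-approximation.

Partition $X$ into the optimal clusters $A$, with centers $\mu_A$, and write $r(x)=\operatorname{dist}(x,\mu_A)$ for $x\in A$. For the current set $S$, write $D(x)=\operatorname{dist}(x,S)$ and $c(x)=w(x)D(x)^p$. A weight or cost applied to a set means the sum over that set.

We use two elementary facts.

**Proposition 1.** *For $x_1,\dots,x_N,\mu\in\mathbb R^d$, we have $\sum_{i<j}\|x_i-x_j\|^2\le N\sum_i\|x_i-\mu\|^2$.*

*Proof.* The right side exceeds the left by $\|\sum_i(x_i-\mu)\|^2$. ∎

**Proposition 2.** *Suppose the history before each step of a random process determines whether that step is marked. Suppose each marked step earns a nonnegative reward of conditional expectation at least $a>0$, and the total reward is always at most $b$. Then the expected number of marked steps is at most $b/a$.*

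*Proof.* The expected total reward is at least $a\sum_i\Pr(\text{step }i\text{ is marked})$. ∎

The first lemma handles large $\lambda$. As in [ADK09], we show that a step is useful with constant probability and that few useful steps are possible. Here a cluster may receive many of them.

**Lemma 1.** *Let $1/p\le\delta\le1$. From any nonempty $S$, the expected number of steps until $\lambda\le3\delta$ is at most $32k/\delta$ in the metric case and $64k/\delta^2$ in the Euclidean case.*

*Proof.* Define $\sigma_A\ge0$ by $w(A)\sigma_A^p=\sum_{x\in A}w(x)r(x)^p$, and let $\bar r(x)=\max\{r(x),\sigma_A\}$ for $x\in A$. Then $\sum_xw(x)\bar r(x)^p\le2\phi(C_{OPT})$. Call $x\in A$

- *served* if $D(x)\le\kappa e^\delta\bar r(x)$;
- *useful* if it is not served and $\bar r(x)\le32\sigma_A$;
- *remote* otherwise.

While $\lambda>3\delta$, the served points cost at most $2e^{p\delta}\theta\le2e^{-2}\phi(S)\le\phi(S)/2$.

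Suppose $A$ has a remote point, so that $\sigma_A>0$. Let $s=\operatorname{dist}(\mu_A,S)$. Every remote $x\in A$ has $r(x)>32\sigma_A$, $D(x)>\sqrt2\,r(x)$ and $s\ge D(x)-r(x)$. Hence $s>13\sigma_A$ and $D(x)\le4s$. By Markov's inequality the remote points of $A$ weigh at most $32^{-p}w(A)$, so they cost at most $8^{-p}w(A)s^p$.

The points of $A$ with $r(x)\le2\sigma_A$ weigh at least $w(A)/2$. Each has
$$D(x)\ge s-2\sigma_A>11\sigma_A\ge\kappa e^\delta\bar r(x),$$
so each is useful. Since also $D(x)\ge s/2$, together they cost at least $2^{-p-1}w(A)s^p$. Thus the useful points cost at least as much as the remote ones. While $\lambda>3\delta$, a step therefore picks a useful point with probability at least $1/4$.

We now count the samples from $A$ that are useful when picked. If $\sigma_A=0$, there is at most one. Otherwise cover $[\sigma_A,32\sigma_A]$ by at most $8/\delta$ intervals $[be^{-\delta/2},b]$. Consider two useful samples whose values of $\bar r$ lie in the same interval. Both are within $b$ of $\mu_A$. They are more than $\kappa e^{\delta/2}b$ apart, because the later one was not served.

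In the metric case this contradicts the triangle inequality, so each interval gets at most one sample. In the Euclidean case, Proposition 1 shows that $N$ such samples satisfy $(N-1)e^\delta\le N$, so $N\le2/\delta$.

There are thus at most $8k/\delta$, or $16k/\delta^2$, useful samples in all. Apply Proposition 2. ∎

The second lemma handles small $\lambda$.

**Lemma 2.** *Let $K=2k$ in the metric case and $K=16pk$ in the Euclidean case. Let $\lambda_0,\xi>0$. From any $S$ with $\lambda(S)\le\lambda_0$, the expected number of steps until $\lambda\le\xi$ is $O\big(K(1+p\lambda_0+1/(p\xi))\big)$.*

*Proof.* Define the *excess* of $x$ by
$$\psi(x)=w(x)\max\{0,\,D(x)^p-(\kappa r(x))^p\},$$
and let $\Psi=\psi(X)$. Excesses never increase, and $\Psi\le\phi(S)\le\theta+\Psi$. Let $s(x,y)\ge0$ be the decrease in $\psi(y)$ if $x$ is added to $S$. We claim that every cluster satisfies

$$\sum_{x,y\in A}c(x)s(x,y)\ge\frac kK\,\psi(A)^2.\tag{1}$$

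*Metric case.* If $r(x)\le r(y)$, then $\operatorname{dist}(x,y)\le2r(y)$, so $s(x,y)=\psi(y)$. Since $c(x)\ge\psi(x)$, these pairs contribute at least $\psi(A)^2/2$.

*Euclidean case.* Keep only the points of $A$ with positive excess, and put
$$u_x=\frac{x-\mu_A}{D(x)},\qquad a_x=1-2\|u_x\|^2,\qquad b_x=\frac{\psi(x)}{c(x)}=1-(\sqrt2\,\|u_x\|)^p .$$
Then $a_x,b_x\in(0,1]$ and $b_x\le pa_x$. Also put
$$g_{xy}=1-\|u_x-u_y\|^2=\tfrac12(a_x+a_y)+2\langle u_x,u_y\rangle .$$

Suppose $D(x)\le D(y)$. By convexity of the norm,
$$\zeta:=\frac{\|x-y\|}{D(y)}=\Big\|u_y-\frac{D(x)}{D(y)}u_x\Big\|\le\max\{\|u_y\|,\|u_y-u_x\|\}.$$
If $g_{xy}>0$, this gives $1-\zeta^2\ge\min\{1/2,g_{xy}\}\ge g_{xy}/2$, and hence $1-\zeta^p\ge1-\zeta\ge g_{xy}/4$. Therefore
$$s(x,y)=c(y)\min\{b_y,1-\zeta^p\}\ge\tfrac14\,c(y)\min\{b_x,b_y\}\,g_{xy}.$$
The resulting bound on $s(x,y)$ is trivial if $g_{xy}\le0$. Every pair satisfies $D(x)\le D(y)$ in at least one order, so
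$$\sum_{x,y}c(x)s(x,y)\ge\frac18\sum_{x,y}c(x)c(y)\min\{b_x,b_y\}\,g_{xy}.$$
The inner products in $g_{xy}$ make a nonnegative contribution, because
$$\sum_{x,y}c(x)c(y)\min\{b_x,b_y\}\langle u_x,u_y\rangle=\int_0^1\Big\|\sum_{x:\,b_x>z}c(x)u_x\Big\|^2dz .$$
For the remaining terms, $\min\{b_x,b_y\}(a_x+a_y)/2\ge b_xb_y/(2p)$. The sum is thus at least $\psi(A)^2/(16p)$, which proves (1).

By (1) and the Cauchy–Schwarz inequality, one step lowers $\Psi$ in expectation by at least $\Psi^2/(K(\theta+\Psi))$. By Proposition 2, the expected number of steps taken while $a\theta<\Psi\le2a\theta$ is then at most $2K(1+1/a)$.

Sum this over $a=2^ip\xi$ with $i\ge0$ and $a<e^{p\lambda_0}$. There are $O(1+p\lambda_0+1/(p\xi))$ such values, and their reciprocals sum to at most $2/(p\xi)$. Once $\Psi\le p\xi\theta$, we have $\phi(S)\le e^{p\xi}\theta$. ∎

These two lemmas suffice for metric spaces. The Euclidean case has an intermediate range that needs another idea. Many poorly served samples in one cluster force many pairs in which the later point would have helped the earlier one. Such pairs are rare unless the cost falls quickly.

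**Lemma 3.** *Let $0<\delta\le1/2$ and $N\ge2/\delta$. Suppose points $x_1,\dots,x_N,\mu\in\mathbb R^d$ and numbers $R_i$ satisfy $R_i>\sqrt2e^{2\delta}\|x_i-\mu\|$ for all $i$, and $\|x_i-x_j\|\ge R_j$ for all $i<j$. Then at least $N^2/32$ pairs $i<j$ satisfy $\|x_i-x_j\|<e^{-\delta}R_i$.*

*Proof.* Call such pairs *conflicts*, and suppose there are fewer than $N^2/32$. Delete every index that is in more than $N/8$ conflicts. This leaves $n>N/2\ge1/\delta$ indices, each in at most $n/4$ conflicts. All sums below are over the remaining indices.

Let $a_i=R_i^2$, and let $a$ be a median of these numbers. Then
$$\sum_{\text{conflicts}}|a_i-a_j|\le\frac n4\sum_i|a_i-a|\le\frac12\sum_{i<j}|a_i-a_j|.\tag{2}$$
The second inequality holds because $\sum_i|a_i-a|\le\sum_i|a_i-a_j|$ for each $j$.

Now $e^{2\delta}\|x_i-x_j\|^2$ is at least $\min\{a_i,a_j\}$ for a conflict, and at least $\max\{a_i,a_j\}$ for any other pair. Write these bounds as $(a_i+a_j\mp|a_i-a_j|)/2$ and use (2) to get
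$$\sum_{i<j}\|x_i-x_j\|^2\ge e^{-2\delta}\,\frac{n-1}2\sum_ia_i .$$
By Proposition 1, the left side is less than $e^{-4\delta}\frac n2\sum_ia_i$. Hence $n<1/(1-e^{-2\delta})\le1/\delta$, a contradiction. ∎

**Lemma 4.** *In the Euclidean case, let $1/p\le\delta\le1/2$ and $T=\lceil2^{14}k/\delta\rceil$. From any nonempty $S$, with probability at least $1/2$, the set $S'$ obtained after $T$ steps satisfies $\lambda(S')\le3\delta$ or $\phi(S')\le\delta\phi(S)$.*

*Proof.* Number these steps $1,\dots,T$. Let $D_i,c_i,\phi_i$ be the values just before step $i$, let $x_i$ be the sample, and put $R_i=D_i(x_i)$. Call step $i$ *live* if $\lambda>3\delta$ and $\phi_i>\delta\phi_1$ just before it. It suffices to show that all $T$ steps are live with probability at most $1/2$.

A *conflict* is a pair of live steps $i<j$ with $\|x_i-x_j\|<e^{-\delta}R_i$. Costs only decrease, so a live step $j>i$ picks $y$ with probability at most $c_i(y)/(\delta\phi_1)$. Given the history before a live step $i$, the probability that $(i,j)$ is a conflict is therefore at most
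$$\frac1{\delta\phi_1}\sum_y\frac{c_i(y)}{\phi_i}\sum_{x:\ \|x-y\|<e^{-\delta}D_i(x)}c_i(x)\ \le\ \frac2{\delta\phi_1}\,\mathsf E[\phi_i-\phi_{i+1}\mid\text{history}].$$
Indeed, picking $y$ at step $i$ would remove at least a fraction $1-e^{-p\delta}\ge1/2$ of each term of the inner sum. Summing over $j$ and then over $i$ shows that the expected number of conflicts is at most $2T/\delta$.

Call $x_i$ *far* if $R_i>\sqrt2e^{2\delta}r(x_i)$. At a live step, the points that would not be far cost at most $e^{2p\delta}\theta\le\phi_i/e$. So the sample is far with conditional probability at least $1/2$. By comparison with a binomial variable, the probability that all steps are live and fewer than $T/4$ samples are far is at most $e^{-T/8}\le1/4$.

Suppose instead that all steps are live and at least $T/4$ samples are far. Clusters with fewer than $2/\delta$ far samples hold at most $2k/\delta\le T/8$ of them. Apply Lemma 3 to the far samples of each other cluster. By Cauchy–Schwarz there are at least $(T/8)^2/(32k)$ conflicts. By Markov's inequality this has probability at most $2^{12}k/(\delta T)\le1/4$. ∎

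*Proof of Theorem 1.* Let $\eta=\epsilon/9$. Then $\kappa e^{3\eta}\le\kappa+\epsilon$ and $F(p,\eta)\le81F(p,\epsilon)$. We show that, from any nonempty set, the expected number of steps until $\lambda\le3\eta$ is $O(F(p,\eta)k)$. Markov's inequality, applied to $j$ successive blocks of steps, then gives the theorem.

Apply Lemma 1 with $\delta_0=\max\{\eta,1/\sqrt q\}$, which lies in $[1/p,1]$. In the metric case this takes $O(k\min\{1/\eta,\sqrt p\})$ expected steps. In the Euclidean case it takes $O(kq\min\{u,1\})=O(kq\ln(1+u))$, where $u=1/(q\eta^2)$. If $\delta_0=\eta$ we are done, so assume $\delta_0=1/\sqrt q>\eta$.

In the metric case, Lemma 2 with $\lambda_0=3/\sqrt p$ and $\xi=3\eta$ finishes in $O(k\sqrt p+k/(p\eta))$ expected steps.

In the Euclidean case, take $\delta=\delta_0/2,\delta_0/4,\dots$ for as long as $\delta\ge\max\{\eta/2,1/p\}$. The stage for $\delta$ starts with $\lambda\le6\delta$ and ends when $\lambda\le3\delta$. It needs at most $1+3p\delta/\ln(1/\delta)$ successful applications of Lemma 4. Since $q\ge\sqrt p/2$,
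$$\ln(1/\delta)\ge\ln(2\sqrt q)\ge(1+\ln p)/4 .$$
So the stage takes $O(k/\delta+kq)$ expected steps. As $u>1$, the number of stages is at most $\log_2(2\sqrt u)=O(\ln(1+u))$. Together they take $O(k/\eta+kq\ln(1+u))$ expected steps.

At this point $\lambda\le\max\{3\eta,6/p\}$, also if there were no stages. If $6/p>3\eta$, Lemma 2 finishes in $O(pk+k/\eta)=O(k/\eta)$ expected steps. ∎

**Corollary 1.** *For each fixed $p\ge1$, the supremum of $\mathsf E[\phi(S_t)]/\phi(C_{OPT})$ over inputs with positive optimum tends to $\kappa^p$ as $t/k\to\infty$, uniformly in $k\ge2$.*

*Proof.* The equidistant points of Section 1 give the lower bound. Wei's bound from Section 1.1 gives $\mathsf E[\phi(S_{2k})]\le3\cdot4^p\phi(C_{OPT})$. Apply Theorem 1 conditionally on $S_{2k}$. For $t\ge2k+C_*jF(p,\epsilon)k$, the ratio is at most $(\kappa+\epsilon)^p+3\cdot4^p2^{-j}$. Take $\epsilon$ small and $j$ large. ∎

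## 3 Building a Ladder of Wasted Samples

Our examples are described with positive real weights. For fixed points and fixed $t$, the probability of each sequence of samples, its cost and the optimum are all continuous in the weights. We prove strict inequalities for both cost and probability. The weights can therefore be replaced by nearby rationals and scaled to integer multiplicities.

**Theorem 2.** *Let $p\ge1$ and $0<\epsilon\le1$ be such that $J=\lfloor\min\{1/\epsilon,\sqrt q\}/12\rfloor\ge1$. Let $k\ge2$, with $k\ge\min\{p,\epsilon^{-2}\}$ in the Euclidean case. For $1\le j\le J$, put*
$$\delta_j=\epsilon+\frac{3j}q,\qquad m_j=\begin{cases}1&\text{metric,}\\ \lfloor1/(2\delta_j)\rfloor&\text{Euclidean,}\end{cases}\qquad m=\sum_{j=1}^Jm_j .$$
*There is an input on which, for $t\le mk/10$, the set $S_t$ is a $\kappa e^\epsilon$-approximation with probability less than $3e^{-k/100}$.*

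A *ladder* is a cluster with levels $1,\dots,J$, where level $j$ has $m_j$ points and level $1$ is innermost. The input has $L$ ladders and a set $Z$ of very heavy points called *guards*. The guards are sampled first, and they fix the initial cost of every ladder point.

Define
$$r_1=1,\qquad r_{j+1}=e^{2\delta_j}r_j,\qquad R_j=\kappa e^{\delta_j}r_j .$$
Since $\sum_j\delta_j\le J\epsilon+3J^2/q\le1/6$, we have
$$\kappa\le R_1\le\dots\le R_J\le e^{1/3}\kappa<\sqrt2\,\kappa.\tag{3}$$

**Lemma 5.** *The points can be placed so that $L+|Z|=k$, $L\ge k/2$, and the following hold.*

1. *Each ladder has a hub, a location within $r_j$ of its level-$j$ points for every $j$.*
2. *Distinct points of one ladder, on levels $i\le j$, are at least $R_i$ apart.*
3. *Points of different ladders are at least $R_J$ apart.*
4. *Every level-$j$ point is at distance exactly $R_j$ from $Z$.*

*Proof. Metric case.* Use one guard and $L=k-1$ ladders. Join each level-$j$ point to its hub by an edge of length $r_j$, and to the guard by an edge of length $R_j$. Take the shortest-path metric.

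A path between ladder points that passes through the guard has length at least $4>R_J$. So does any simple path from the guard to a ladder point other than the direct edge. This gives 3 and 4. For $i<j$, the path through the hub has length $r_i+r_j\ge(1+e^{2\delta_i})r_i\ge R_i$, which gives 2.

*Euclidean case.* Here $m_j\ge3$. For each $j$, take the $m_j$ vertices of a regular simplex centered at the origin with circumradius $r_j$. Use mutually orthogonal subspaces for different $j$, and let $V$ be the set of all $m$ vertices.

Two vertices on level $j$ have squared distance
$$2r_j^2\,\frac{m_j}{m_j-1}\ge2r_j^2e^{1/m_j}\ge R_j^2 .$$
Vertices on levels $i<j$ have squared distance $r_i^2+r_j^2\ge(1+e^{4\delta_i})r_i^2\ge R_i^2$.

We have $m\le J/(2\epsilon)\le1/(24\epsilon^2)$ and $m\le\frac q6\sum_{j\le J}1/j\le p/6$. So $L=k-m\ge k/2$.

Let $f_0,f_1,\dots,f_L$ be orthonormal and orthogonal to $V$. For $1\le a\le L$, ladder $a$ is $V+\sqrt2f_a$, with hub $\sqrt2f_a$. This gives 1 and 2. Different ladders are at least $2>R_J$ apart, which gives 3.

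All ladders share $m$ guards, one for each $v\in V$. If $v$ is on level $j$, its guard is
$$z_v=v+\sqrt{R_j^2-2}\;f_0 .$$
The squared distance from $v+\sqrt2f_a$ to $z_v$ is exactly $R_j^2$. Its squared distance to any other guard $z_{v'}$ is at least $2+\|v-v'\|^2\ge4>R_J^2$. This gives 4. ∎

We choose the weights so that a single point costs more than all the lower levels of its ladder together. Let $c_j=\prod_{i<j}(1+m_i)$, so that
$$c_1=1,\qquad\sum_{i<j}m_ic_i=c_j-1.\tag{4}$$
Give each level-$j$ point weight $c_j/R_j^p$. Its cost with respect to $Z$ is then $c_j$.

**Lemma 6.** $(\kappa e^\epsilon)^p\,\phi(C_{OPT})<L/7$.

*Proof.* First, $e^{3p/q}\ge8(1+m_j)$ for all $j$. In the metric case this says $e^3\ge16$. In the Euclidean case it follows from $e^{3p/q}=e^3p^3$ and $m_j\le p$. Hence $m_jc_j\le8^{-j}e^{3pj/q}$.

Using the guards and the hubs as the $k$ centers gives
$$(\kappa e^\epsilon)^p\phi(C_{OPT})\le L\sum_jm_jc_j\Big(\frac{\kappa e^\epsilon r_j}{R_j}\Big)^p=L\sum_jm_jc_je^{-3pj/q}\le L\sum_{j=1}^J8^{-j}<\frac L7.\qquad∎$$

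*Proof of Theorem 2.* As the common weight of the guards grows, the probability that the first $|Z|$ samples are exactly the guards tends to $1$. Fix a weight for which it exceeds $1-e^{-k/100}$, and condition on this event.

We run the remaining steps in continuous time, in the spirit of the exponential race of [MRS20]. Give each level-$j$ point an independent Poisson clock of rate $c_j$. When the clock of $x$ rings, pick $x$ with probability $c(x)/c_j$, where $c(x)$ is its current cost. Each point is then picked at a rate equal to its current cost, so the sequence of picks has the law of adaptive sampling.

Call $x$ *early* if its first ring occurs by time $1$ and before every ring on a lower level of its ladder. By parts 2–4 of Lemma 5, an early point on level $j$ still has cost $c_j$ at its first ring. So it is picked. By (4), it is early with probability
$$\frac{c_j}{2c_j-1}\big(1-e^{-(2c_j-1)}\big)\ge\frac{1-1/e}2>0.3 .$$
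The numbers of early points in different ladders are independent and lie in $[0,m]$. By Hoeffding's inequality, at least $mL/5\ge mk/10$ points are picked by time $1$, except with probability at most $e^{-L/50}$.

Next fix one level-$1$ point in each ladder. By Lemma 5, it has cost $1$ until it is itself picked. Its clock is silent up to time $1$ with probability $1/e>0.35$. So at least $L/4$ of these points remain unpicked at time $1$, except with probability at most $e^{-L/50}$.

When both events hold, $S_t$ is contained in the set of centers present at time $1$. Hence $\phi(S_t)\ge L/4$, and by Lemma 6 the set $S_t$ is not a $\kappa e^\epsilon$-approximation. Since $L\ge k/2$, the three exceptional probabilities sum to less than $3e^{-k/100}$. ∎

## 4 Matching Lower Bound

**Theorem 3.** *There is an absolute constant $c_*>0$ with the following property. Let $p\ge1$, $0<\epsilon\le1$ and $k\ge2$, with $k\ge\min\{p,\epsilon^{-2}\}$ in the Euclidean case. There is an input on which, for $t\le c_*F(p,\epsilon)k$, the set $S_t$ is a $(\kappa+\epsilon)$-approximation with probability at most $3e^{-k/100}$.*

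The ladder accounts for one term of $F$. For the other, we let a large simplex absorb samples. A large cluster with $k-1$ singletons is the example used for expected ratios in [KN26, Red26]. In the Euclidean case we replace the singletons by small simplices, which gains a factor of order $\min\{p,1/\epsilon\}$.

**Lemma 7.** *Let $p\ge1$, $0<\epsilon\le1$ and $k\ge2$. Put $F_0=\max\{1,1/(p\epsilon)\}$ in the metric case and $F_0=1/\epsilon$ in the Euclidean case. There is an input on which, for $t\le F_0k/2560$, the set $S_t$ is a $\kappa e^\epsilon$-approximation with probability less than $3e^{-k/100}$.*

*Proof.* Let $b=1$ in the metric case and $b=\max\{1,\lfloor1/(2\epsilon+3/p)\rfloor\}$ in the Euclidean case. Put
$$h=(k-1)b,\qquad H=8(e^{p\epsilon}-1),\qquad\rho=\min\{1,2H\},\qquad t_0=\frac h{4\rho}.$$
Take $h$ *heavy* points of weight $H/h$ and $N$ *light* points of weight $1/N$, all at mutual distance $1$. Choose $N$ so that $t_0/N<\min\{1/2,H/8\}$. In the metric case, the space also contains a location at distance $1/2$ from every point.

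One center serves the light points at cost at most $\kappa^{-p}$. Divide the heavy points into $k-1$ groups of size $b$, each with its own center. If $b=1$, they cost nothing. Otherwise, centers at the group means give cost
$$\kappa^{-p}H(1-1/b)^{p/2}\le\kappa^{-p}He^{-p\epsilon-3/2}.$$
In either case,
$$(\kappa e^\epsilon)^p\phi(C_{OPT})\le e^{p\epsilon}+H/4=1+3H/8 .$$

On this input, adaptive sampling is weighted sampling without replacement. During the first $t\le t_0$ steps the unpicked light points weigh at least $1/2$, so each step picks a heavy point with conditional probability at most $\rho$. Since $t\rho\le h/4$, a Chernoff bound shows that at most $h/2$ heavy points are picked, except with probability at most $e^{-h/12}\le e^{-k/24}$. In that event,
$$\phi(S_t)\ge1-t/N+H/2>1+3H/8 .$$

It remains to bound $t_0$. We have $\rho\le32\min\{1,p\epsilon\}$, so $t_0\ge kb\max\{1,1/(p\epsilon)\}/256$. In the Euclidean case $b\ge\min\{1/\epsilon,p\}/10$. In both cases $t_0\ge F_0k/2560$. ∎

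*Proof of Theorem 3.* Note that $\kappa+\epsilon\le\kappa e^\epsilon$. It suffices to show that either $F=O(F_0)$, or Theorem 2 applies with a parameter at least $\epsilon$ and $F=O(F_0+m)$. We then use whichever example allows the larger $t$.

In the metric case, if $\min\{1/\epsilon,\sqrt p\}<12$, then $F\le13F_0$. Otherwise $m=J\ge\min\{1/\epsilon,\sqrt p\}/24$, so $F\le F_0+24m$.

In the Euclidean case, let $\epsilon'=\max\{\epsilon,1/q\}$ and $u=1/(q\epsilon'^2)$. Then
$$F(p,\epsilon)\le\frac1\epsilon+2q\ln\frac{\epsilon'}\epsilon+q\ln(1+u)\le3F_0+q\ln(1+u).$$
If $\min\{1/\epsilon',\sqrt q\}<12$, then $1/\epsilon'<144$, because $1/\epsilon'\le q$. Hence $q\ln(1+u)\le1/\epsilon'^2=O(1)$ and $F=O(F_0)$.

Otherwise apply Theorem 2 with $\epsilon'$. Using $\epsilon'+3/q\le4\epsilon'$ and $J\ge\min\{1/\epsilon',\sqrt q\}/24$, we get
$$\begin{aligned}
m&\ge\sum_{j=1}^J\frac1{4(\epsilon'+3j/q)}\ \ge\ \frac q{12}\ln\Big(1+\frac{3J/q}{\epsilon'+3/q}\Big)\\
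&\ge\frac q{12}\ln\Big(1+\frac{\min\{u,\sqrt u\}}{32}\Big)\ \ge\ \frac q{768}\ln(1+u).
\end{aligned}$$
The last step uses concavity of the logarithm and $(1+\sqrt u)^2\ge1+u$. Thus $F\le3F_0+768m$. ∎

Theorem 3 also holds for the discrete problem, in which the optimal centers must be data points. Add the comparison centers of each example to $X$ with a small positive weight. The cost of the comparison solution is unchanged. As that weight tends to zero, the probability of each unsuccessful sequence of samples tends to its former value.

## 5 Conclusion

For large $k$, adaptive sampling needs $\Theta(F(p,\epsilon)k)$ centers in the worst case to reach the factor $\kappa+\epsilon$. The growth to $k/\epsilon^2$ in Euclidean space, and the term $k\sqrt p$ in metric spaces, come from the order in which points are sampled. Much smaller subsets of the data achieve the same factor.

To see this, scan each optimal cluster from the inside outward, in the spirit of [Ple87], and select $x$ whenever $D(x)>\kappa e^\epsilon r(x)$. In a metric space this selects at most one point per cluster. In Euclidean space, any two selected points of a cluster satisfy $\|x-y\|^2>e^{2\epsilon}(r(x)^2+r(y)^2)$, so Proposition 1 allows only $O(1/\epsilon)$ of them. The ladder makes adaptive sampling go in the opposite order.

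Three questions remain open. Our Euclidean ladders share their guards, and we do not know the tight bound for $k$ much smaller than $\min\{p,\epsilon^{-2}\}$. We have not limited the size of the input, and the multiplicities in a ladder can be exponential in $p$, so fewer samples may suffice on small inputs. Finally, Corollary 1 identifies the limit of the expected cost, but it does not give the optimal rate of convergence.
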